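# The Trust Region Subproblem with Many Linear Inequalities on Average: Two Local Minimizers and Global Solution without Strong Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region subproblem with $m$ additional linear inequalities (eTRS) is NP-hard. We study it when the data are arbitrary and only the directions of the inequalities are random. We prove that it has on average at most two local minimizers, for all $m$ and $n$. A parametric eigenvalue method reaches a KKT point in $O(mn)$ pivots on average. This point is globally optimal, up to an explicit error probability, under a definiteness condition on a typical flat, whereas strong duality needs semidefiniteness on the whole space. For randomly rotated constraints with $m$ almost as large as $2n$, we verify the condition for every objective that is not close to the hard case. The exact global minimizer is then found with overwhelming probability, even when the duality gap is of constant size. For every objective, a near-optimal point is found.

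## 1 Introduction

We are concerned with the extended trust region subproblems

$$
p^*(\sigma):=\min\ f(x):=x^TAx-2a^Tx\quad\text{s.t.}\quad \|x\|^2\le\Delta,\qquad \sigma_i(b_i^Tx-c_i)\le0,\ \ i=1,\dots,m. \tag{eTRS}
$$

Here $A\in\mathbb R^{n\times n}$ is symmetric, $\Delta>0$, and $\sigma\in\{\pm1\}^m$ records the directions of the inequalities. These problems are the steps of trust region methods under linear constraints [10]. For $c=0$ they test second-order optimality at a point with $m$ active constraints.

The case $m=0$ is the classical trust region subproblem (TRS), which has no duality gap. For $m=1$ a gap can occur, but an exact conic reformulation is known [7]. Dimension conditions on the smallest eigenvalue of $A$ remove the gap [13,14]. Salahi and Taati [21] turned the dual for $m=1$ into a two-parameter eigenvalue problem, which gives a fast method whenever strong duality holds. They detected strong duality in all their random tests. The remaining instances with $m=1$ were treated in [22] through local nonglobal minimizers.

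For general $m$, eTRS can be solved by enumerating active sets [5,13], but there may be $2^m$ of them. The problem contains copositivity testing and is NP-hard [19]. Even finding a local minimizer of a quadratic function over a polytope is NP-hard [3].

Most positive results on random nonconvex quadratic programs concern regimes in which a convex relaxation is exact or nearly so [8,9,25]. The main exception is nonnegative PCA with a Gaussian matrix. There, message passing finds an approximate optimum [18], although the semidefinite relaxation has a constant gap [4].

We use the *sign-invariant model* that Adler [1] and Haimovich [12] analyzed for linear programming; see also [2,23]. The data are fixed, and $\sigma$ is uniform among the sign vectors for which eTRS is feasible. Our counting device is theirs: a basic solution is optimal for exactly one sign vector. To our knowledge, it has not been used to obtain global optimality in nonconvex quadratic programming. Our contributions are as follows.

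- **(i)** For all data in general position, the mean number of local minimizers is at most two. Up to a factor of two, $p^*(\sigma)$ has the distribution function of the value of a TRS on a random flat (Theorem 2).
- **(ii)** A parametric method finds a KKT point in at most $(m+2)n+1$ pivots on average. We bound the probability that this point is not the global minimizer (Theorems 3 and 4).
- **(iii)** This probability is small for worst-case objectives in two regimes. It is $O(n/m)$ when $m\gg n$ and all vertices lie in the ball (Corollary 1). It is superpolynomially small for randomly rotated constraints with $m\le(2-\varepsilon)n$, under mild feasibility and easy-case assumptions (Theorem 5). For cones we also find the optimal value and the threshold for strong duality.

We do not prove global optimality for all data when only $\sigma$ is random. Also, the output comes without a certificate. This is probably unavoidable: a version of Theorem 5 that never errs would certify the value of nonnegative PCA, contrary to Conjecture 7 of [4].

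**Notation.** $B$ has rows $b_i^T$, and $B_S,c_S$ are the parts of $B,c$ indexed by $S$. The ball is $\mathbb B=\{x:\|x\|^2\le\Delta\}$. For a subspace $L$, $A_L$ is the compression of $A$ to $L$. The $n\times n$ matrix $R_L(\lambda)$ acts as $(A_L+\lambda I)^{-1}$ on $L$ and as zero on $L^\perp$.

## 2 Parametric Reformulation over the Flats

For $S\subseteq\{1,\dots,m\}$ put $F_S=\{x:B_Sx=c_S\}$. We call $S$ a *flat* if $F_S$ meets $\mathbb B$. Let $\mathcal F$ be the set of flats and $\Sigma$ the set of feasible sign vectors. Unless stated otherwise, probabilities refer to a uniform $\sigma\in\Sigma$. We assume throughout:

**(G1)** For each flat $S$, the rows of $B_S$ are independent and $F_S$ meets the interior of $\mathbb B$.

This holds for almost every $c$. It also holds for $c=0$ if $B$ has independent rows. Under (G1), the gradients of the active constraints are independent at every feasible point. Thus every feasible instance has a Slater point, every local minimizer is a KKT point, and multipliers are unique.

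In the next lemma, the equality is the classical count of regions [26] and the inequality is a form of the reverse Sauer inequality [6].

**Lemma 1.** *Let $W\subseteq\mathbb B$ be open. Let $r$ be the number of open cells $\{x:\sigma_i(b_i^Tx-c_i)<0\ \forall i\}$ that meet $W$, and $s$ the number of flats that meet $W$. Then $r\ge s$, with equality if $W$ is convex. In particular, $|\Sigma|=|\mathcal F|$.*

*Proof.* We use induction on $m$, allowing any flat as the ambient space. The case $m=0$ is clear. Let $r',s'$ be the counts for the first $m-1$ hyperplanes. Let $r'',s''$ be the counts for their restrictions to $F_{\{m\}}$, with $W$ replaced by $W\cap F_{\{m\}}$. Then $s=s'+s''$.

By (G1), $b_m^Tx-c_m$ takes both signs near each of its zeros in $W$. So a cell counted by $r'$ contributes at least one to $r$, and it contributes two if it meets $W\cap F_{\{m\}}$. For convex $W$ it contributes two only in that case. Hence $r\ge r'+r''$, with equality for convex $W$. Taking $W=\operatorname{int}\mathbb B$ gives the last claim. ∎

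Each flat carries a classical trust region subproblem,

$$V(S):=\min\{f(x):x\in F_S\cap\mathbb B\}.\tag{TRS$_S$}$$

Let $L_S=\operatorname{Null}(B_S)$ and $d_S=\dim L_S$, and let $p_S$ be the least-norm point of $F_S$. Write $A_S,R_S$ for $A_{L_S},R_{L_S}$. The stationarity system is

$$(A+\lambda I)x+B_S^T\mu=a,\qquad x\in F_S.\tag{1}$$

We call $\lambda$ a *pole* of $S$ if $A_S+\lambda I$ is singular. For any other $\lambda$, the unique solution of (1) is

$$x_S(\lambda)=p_S+R_S(\lambda)(a-Ap_S),\qquad \mu_S(\lambda)=(B_SB_S^T)^{-1}\big(B_Sa-B_SAx_S(\lambda)-\lambda c_S\big).\tag{2}$$

Along this curve define

$$w_i=\mu_i\ \ (i\in S),\qquad w_i=c_i-b_i^Tx\ \ (i\notin S,\ i\le m),\qquad w_{m+1}=\lambda,\qquad w_{m+2}=\Delta-\|x\|^2.$$

The feasibility and multiplier conditions for the linear constraints of eTRS then read $\sigma_iw_i\ge0$ for $i\le m$. Our second general position assumption is the following.

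**(G2)** For each flat $S$, system (1) has no solution at a pole. Whenever $\lambda\ge0$ and $x_S(\lambda)\in\mathbb B$, at most one of $w_1,\dots,w_{m+2}$ vanishes, and its zero is simple.

For any $A$ and any $(B,c)$ satisfying (G1), this holds for almost every $a$ (Proposition 1 in the Appendix). We assume it from now on. Its first part implies that $\|x_S(\lambda)\|\to\infty$ at every pole.

A *piece* of $S$ is a maximal open interval of positive $\lambda$ on which $x_S(\lambda)\in\operatorname{int}\mathbb B$ and $w_1,\dots,w_m$ are nonzero. Its *sign* is the constant vector $(\operatorname{sign}w_i)_{i\le m}\in\Sigma$. At each finite endpoint of a piece, exactly one of $w_1,\dots,w_{m+2}$ vanishes.

**Lemma 2.** *A flat $S$ has at most $(m+2)n+1$ pieces, and* TRS$_S$ *has at most $2d_S+1$ KKT points.*

*Proof.* By (2), each $w_i$ is a rational function of $\lambda$. Its numerator has degree at most $d_S\le n$ for a slack, at most $d_S+1\le n$ for a multiplier, and at most $2d_S$ for $w_{m+2}$. Distinct pieces have distinct left endpoints, and each of these is $0$ or a zero of some $w_i$. A KKT point has $\lambda=0$ or $w_{m+2}=0$. ∎

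## 3 Local Minimizers and Global Optimization

We need the following result on the classical problem.

**Theorem 1 ([17]).** *A quadratic function on a Euclidean ball has at most one local minimizer that is not global.*

At a global minimizer of TRS$_S$ we have $A_S+\lambda I\succeq0$, and by (G2) this matrix is nonsingular. So the global minimizer is unique, and TRS$_S$ has one or two local minimizers.

**Lemma 3.** *Let $x$ be a KKT point of eTRS with signs $\sigma$, and let $S$ be its set of active linear constraints. The map $(\sigma,x)\mapsto(S,x)$ is a bijection onto the pairs consisting of a flat $S$ and a KKT point of* TRS$_S$. *Moreover, $x$ is a local minimizer of eTRS if and only if it is a local minimizer of* TRS$_S$.

*Proof.* A KKT point of eTRS is clearly a KKT point of TRS$_S$. Conversely, at a KKT point of TRS$_S$ one of $w_{m+1},w_{m+2}$ vanishes. By (G2), all of $w_1,\dots,w_m$ are then nonzero. So the active set is exactly $S$, and exactly one $\sigma$ satisfies $\sigma_iw_i\ge0$ for all $i\le m$.

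Near $x$, every point of $F_S\cap\mathbb B$ is feasible for eTRS. Hence a local minimizer of eTRS is one of TRS$_S$.

For the converse, choose local coordinates $(u,z)$ near $x$, where $u_i$, $i\in S$, is the slack $\sigma_i(c_i-b_i^Ty)$ of a point $y$. If $x$ is on the sphere, let $\Delta-\|y\|^2$ be one of the $z$-coordinates. The feasible set is locally a product $\{u\ge0\}\times Z$. By (1), $\partial f/\partial u_i=2\sigma_i\mu_i>0$ at $x$. Therefore $f(u,z)\ge f(0,z)\ge f(x)$ at nearby feasible points. ∎

**Theorem 2.** *Let $N(\sigma)$ be the number of local minimizers of eTRS. Let $\nu$ be the fraction of flats $S$ for which* TRS$_S$ *has a local nonglobal minimizer, and let $\varphi(v)$ be the fraction with $V(S)<v$.*

1. *$\mathbb E\,N(\sigma)=1+\nu\le2$. In particular, with probability at least $1-\nu$ the global minimizer is the only local minimizer.*
2. *For every real $v$, and even without (G2),*
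$$\varphi(v)\le\mathbb P\big(p^*(\sigma)<v\big)\le2\varphi(v).$$

*Proof.* 1. Lemma 3 and Theorem 1 give $\sum_\sigma N(\sigma)=(1+\nu)|\mathcal F|$. By Lemma 1, $|\mathcal F|=|\Sigma|$. The second claim follows because $N\ge1$.

2. The lower bound is Lemma 1 for $W=\{f<v\}\cap\operatorname{int}\mathbb B$. If $p^*(\sigma)<v$, a global minimizer is a local minimizer on a flat with $V(S)<v$. By Lemma 3, each such flat accounts for at most two sign vectors.

If (G2) fails, choose $v'<v$ above every value $p^*(\sigma)$ that is less than $v$. Perturb $a$ so that (G2) holds and $f$ changes on $\mathbb B$ by less than $(v-v')/2$. Then apply the upper bound at level $(v+v')/2$. ∎

The constant $2$ in Item 1 is attained. Take $c=0$, independent rows, $m<n$, a generic $A\prec0$ and a small generic $a$. Each flat then has local minimizers near both ends of its lowest eigendirection.

We now turn to global optimality. The method of [21] is simplest when the optimal multiplier satisfies $A+\lambda I\succ0$. We ask for this only on most flats.

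Call a flat $S$ *$\lambda$-regular* if $A_S+\lambda I\succ0$ and, in case $\lambda>0$, also $\|x_S(\lambda)\|^2>\Delta$. Let $\rho(\lambda)$ be the fraction of flats that are not $\lambda$-regular. Let $1+\kappa$ be the mean number of KKT points of TRS$_S$ over all flats.

**Theorem 3.**

1. *With probability at least $1-\kappa$, eTRS has only one KKT point.*
2. *Let $\bar\lambda\ge0$. With probability at least $1-2n\rho(\bar\lambda)$, any KKT point of eTRS whose norm multiplier is at least $\bar\lambda$ is the unique global minimizer.*

*Proof.* 1. Every feasible instance has a KKT point. By Lemmas 1 and 3, the mean number of KKT points is $1+\kappa$.

2. A strictly convex TRS$_S$ has one KKT point, so Lemma 2 gives $\kappa\le2n\rho(0)$. This settles $\bar\lambda=0$.

Let $\bar\lambda>0$. Choose $\lambda'\in(0,\bar\lambda)$ so that $[\lambda',\bar\lambda)$ contains no endpoint of a piece and every $\bar\lambda$-regular flat is $\lambda'$-regular. The objective $\tilde f=f+\lambda'\|x\|^2$ then also satisfies (G2), and it is strictly convex on every $\bar\lambda$-regular flat. By Item 1, it has a single KKT point with probability at least $1-2n\rho(\bar\lambda)$.

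A KKT point $x$ for $f$ with multiplier at least $\bar\lambda$ lies on the sphere and is a KKT point for $\tilde f$. On the event above, it is the unique global minimizer of $\tilde f$. For any other feasible $y$,
$$f(y)\ge\tilde f(y)-\lambda'\Delta>\tilde f(x)-\lambda'\Delta=f(x).\qquad∎$$

When $c=0$, every subset of $\{1,\dots,m\}$ is a flat, so $\rho(\lambda)$ can be estimated by sampling. Each sample costs one extreme eigenvalue computation and one linear solve.

## 4 Algorithm and Implementation Details

The algorithm follows the pieces of sign $\sigma$, starting from a value of $\lambda$ at which the Lagrangian is convex. Put $M=\|A\|\Delta+2\|a\|\sqrt\Delta$, so that $|f|\le M$ on $\mathbb B$.

---

**Parametric Algorithm**

1. Compute the least-norm point $\hat x$ of the polyhedron of eTRS. Choose $\lambda_0>\|A\|+2M/(\Delta-\|\hat x\|^2)$. Minimize $f+\lambda_0\|x\|^2$ over the polyhedron, and let $S$ be the active set. If some $w_i$ vanishes, increase $\lambda_0$ and repeat. Start at $\lambda_0$, in the direction of decreasing $\lambda$.
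2. Move to the endpoint $\lambda$ of the current piece of $S$.
3. If $\lambda=0$ or $\|x_S(\lambda)\|^2=\Delta$, return $x_S(\lambda)$.
4. Otherwise $w_i(\lambda)=0$ for exactly one $i\le m$. *Pivot*: add $i$ to $S$ if $i\notin S$, and remove it otherwise. Take the direction in which the new $\sigma_iw_i$ becomes positive, and go to Step 2.

---

### 4.1 Number of pivots and optimality of the output

Termination follows from Lemke's argument [16].

**Theorem 4.** *For every $\sigma\in\Sigma$ the algorithm returns a KKT point. The mean number of pivots is at most $(m+2)n+1$. The output is the unique global minimizer with probability at least $1-\kappa$. For every $\bar\lambda\ge0$, with probability at least*
$$1-(2n+1)\rho(\bar\lambda),$$
*the output is the unique global minimizer and its norm multiplier is at least $\bar\lambda$.*

*Proof.* Let $\lambda\ge\lambda_0$. The minimizer $x$ of $f+\lambda\|x\|^2$ over the feasible set satisfies $\lambda(\|x\|^2-\|\hat x\|^2)\le2M$, so $x\in\operatorname{int}\mathbb B$. By strict convexity, $x$ is also the only KKT point of this function on the polyhedron. It follows that exactly one piece of sign $\sigma$ is unbounded, and that eTRS has no KKT point with multiplier at least $\lambda_0$.

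Consider a finite endpoint $\lambda$ of a piece of $S$ with sign $\sigma$. If $w_{m+1}$ or $w_{m+2}$ vanishes there, then $x_S(\lambda)$ is a KKT point.

Otherwise some $w_i$ with $i\le m$ vanishes. The same $x$ and multipliers then solve (1) for the flat $S'=S\,\triangle\,\{i\}$, so $\lambda$ is not a pole of $S'$. The values $w_j$, $j\ne i$, are the same for $S$ and $S'$, and the function $w_i$ of $S'$ has a simple zero at $\lambda$. Hence exactly one of the two pieces of $S'$ adjacent to $\lambda$ has sign $\sigma$.

This pairs up the endpoints that are not KKT points. The chain that starts with the unbounded piece therefore never repeats a piece, and it ends at a KKT point. Since $\lambda$ varies continuously along the chain, the chain passes through the point computed in Step 1. The algorithm follows it from there.

Each piece has only one sign. By Lemmas 1 and 2, the mean number of pieces of sign $\sigma$ is at most $(m+2)n+1$.

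The bound $1-\kappa$ and the case $\bar\lambda=0$ follow from Theorem 3. For $\bar\lambda>0$, take $\lambda'$ as in the proof of that theorem. A $\bar\lambda$-regular flat has no piece containing $\lambda'$, and any other flat has at most one. So with probability at least $1-\rho(\bar\lambda)$, no piece of sign $\sigma$ contains $\lambda'$. The chain then stays above $\lambda'$ and ends at a multiplier of at least $\bar\lambda$. Now apply Item 2 of Theorem 3. ∎

### 4.2 Cost of a pivot

Step 1 consists of convex quadratic programs, which are polynomially solvable [15]. In Step 2, one eigendecomposition of $A_S$ gives all the functions $w_i$. The endpoint is the nearest real root of one of $m+2$ polynomials of degree at most $2n$.

These polynomials depend only on $S$ and the data, and not on earlier pivots. For rational data, each pivot therefore takes polynomial time in the bit model, and the output is an exact algebraic point.

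## 5 Two Classes of Random Problems

We now bound the error probability in Theorem 4 for two classes of problems. In neither class is the objective random.

### 5.1 First class: many inequalities

**Corollary 1.** *Let $m\ge2n$, and suppose that any $n$ of the hyperplanes meet in a point of $\mathbb B$. Put $q=n/(m-n+1)$. For every $A$ and almost every $a$, the algorithm returns the global minimizer with probability at least $1-2q/(1-q)^2$.*

*Proof.* There are $\binom m{n-d}\le q^d\binom mn$ flats of dimension $d$. By Lemma 2, $\kappa\le\sum_{d\ge1}2dq^d=2q/(1-q)^2$. ∎

For generic $(B,c)$, the hypothesis holds once $\Delta$ is large. So the corollary covers general nonconvex quadratic programs with a large bounding ball.

### 5.2 Second class: randomly rotated inequalities

Fix $\varepsilon\in(0,1/10]$ and assume

$$\Delta=1,\qquad \|A\|\le1,\qquad \|a\|\le1,\qquad m\le(2-\varepsilon)n,\qquad |\Sigma|\ge2^m/n.\tag{3}$$

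Replace every $b_i$ by $Ub_i$, where $U$ is a uniformly random orthogonal matrix independent of $\sigma$. This changes neither (G1) nor $\mathcal F$ nor $\Sigma$. We assume that (G2) holds almost surely. By Fubini's theorem, this is true for almost every $a$.

The model includes randomly rotated orthants, and the constraints $Bx\le0$ with a standard Gaussian $B$ and $m\le n$. It also includes any $m\le(2-\varepsilon)n$ generic rows with small generic offsets, since then $|\Sigma|=\sum_{k\le n}\binom mk\ge2^{m-1}$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-n^{\gamma})$ for all large $n$. The exponent $\gamma>0$, the threshold for $n$, and all implied constants depend only on $\varepsilon$.

Let $\theta_1\le\dots\le\theta_n$ be the eigenvalues of $A$. For $\omega>-\theta_1$ define

$$T(\omega)=\sum_j\frac1{\theta_j+\omega},\qquad h(\omega)=\frac{\sum_j(\theta_j+\omega)^{-2}}{T(\omega)^2},\qquad \Lambda_k(\omega)=\omega-\frac k{T(\omega)}.$$

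Then $\Lambda_k'=1-kh$. By the Cauchy–Schwarz inequality, $h\ge1/n$ and $h$ is nonincreasing. Comparing the sums term by term gives

$$h(\omega-\delta)\le h(\omega)\Big(1+\frac{6\delta}{\omega+\theta_1}\Big)\qquad\text{for }0\le\delta\le\frac{\omega+\theta_1}2.\tag{4}$$

Put $\Lambda=\Lambda_{m/2}$ and $\Psi(\omega)=-a^T(A+\omega I)^{-1}a-\Lambda(\omega)$. The function $\Psi$ is concave, and $\Psi'(\omega)=0$ is the equation

$$\|(A+\omega I)^{-1}a\|^2+\frac m2\,h(\omega)=1.\tag{5}$$

For $m=0$ this is the secular equation of the TRS. Our version of the easy case is:

**(E)** $\|a\|\ge\varepsilon$, and (5) has a root $\omega^*\ge-\theta_1+\varepsilon$.

Since $\Psi'<0$ for large $\omega$, condition (E) holds whenever $|v^Ta|\ge\varepsilon$ for a unit eigenvector $v$ of $\theta_1$.

**Theorem 5.** *Assume (3) and (E).*

1. *W.o.p., the algorithm returns the unique global minimizer of eTRS.*
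2. *Suppose also that $c=0$. Let $\lambda^\circ=\max\{0,\Lambda(\omega^*)\}$, and let $\omega^\circ\ge\omega^*$ satisfy $\Lambda(\omega^\circ)=\lambda^\circ$. W.o.p., $|p^*-\Psi(\omega^\circ)|\le\varepsilon$ and the optimal norm multiplier is within $\varepsilon$ of $\lambda^\circ$. Consequently, w.o.p., strong duality holds if $\lambda^\circ>-\theta_1+\varepsilon$ and fails if $\lambda^\circ<-\theta_1-\varepsilon$.*

*Proof.* **Step 1: constants.** For $\omega>1$, the left side of (5) is at most
$$\frac1{(\omega-1)^2}+\Big(1-\frac\varepsilon2\Big)\Big(\frac{\omega+1}{\omega-1}\Big)^2.$$
This is less than $1$ at $\omega=20/\varepsilon$, so $\omega^*<20/\varepsilon$. By (5),
$$1-\tfrac m2h(\omega^*)\ge\frac{\varepsilon^2}{(1+20/\varepsilon)^2}=:4\eta .$$

Fix $\delta>0$ with $\delta\le\eta\varepsilon/3$ and $2\delta(1+2500\eta^{-6})\le\varepsilon/2$. Let $J=[\omega^*-\delta,\,21/\varepsilon]$. By (4), we have $2\eta\le\Lambda'\le1$ on $J$. Also on $J$,
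$$\Psi''\le-2a^T(A+\omega I)^{-3}a\le-c_0,\qquad c_0:=2\varepsilon^2(22/\varepsilon)^{-3}.$$
Since $\Psi'(\omega^*)=0$, it follows that
$$\Psi(\omega^*\pm\delta/2)-\Psi(\omega^*\pm\delta)\ge\tfrac38c_0\delta^2.\tag{6}$$

**Step 2: random subspaces.** Let $L$ be a uniformly random subspace of codimension $k$, where $|k-m/2|\le2n^{2/3}$. Put $D_L(\lambda)=-a^TR_L(\lambda)a-\lambda$. Where $A_L+\lambda I\succ0$, this function is concave and $D_L'(\lambda)=\|R_L(\lambda)a\|^2-1$.

On $J$, both $h$ and $1/T$ are $O(1/n)$. Thus $kh\le1-\eta$ for large $n$, and $\Lambda_k=\Lambda+O(n^{-1/3})$. By Proposition 2 in the Appendix, for each fixed $\omega\in J$, w.o.p.
$$A_L+\Lambda(\omega)I\succeq\frac{\eta^3}{50}I,\qquad D_L(\Lambda(\omega))=\Psi(\omega)+O(n^{-1/3}).\tag{7}$$

Put $\lambda_\pm=\Lambda(\omega^*\pm\delta)$. Apply (7) at the four points in (6) and use concavity. W.o.p.,
$$\|R_L(\lambda_-)a\|^2\ge1+c_0\delta^2/4,\qquad D_L'(\lambda_+)<0.\tag{8}$$

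**Step 3: most flats are regular.** By Hoeffding's inequality and $|\mathcal F|\ge2^m/n$, all but a fraction $2n\exp(-n^{1/3})$ of the flats satisfy $\big||S|-m/2\big|\le n^{2/3}$. Fix such a flat and let $L$ be the linear span of $F_S$. This is a uniformly random subspace of codimension $|S|$ or $|S|-1$, so (7) and (8) apply to it. In particular, $A_S+\lambda_-I\succ0$. Write $R=R_L(\lambda_-)$.

If $p_S=0$, then $x_S(\lambda_-)=Ra$. Otherwise, given $L$, the vector $u=p_S/\|p_S\|$ is uniform on the unit sphere of $L$, and $F_S=\{x\in L:u^Tx=\|p_S\|\}$. Hence
$$x_S(\lambda_-)=Ra+\beta Ru,\qquad \beta=\frac{\|p_S\|-u^TRa}{u^TRu}=O(1).$$
As $\dim L\ge\eta n$, w.o.p. $u^TR^2a=O(n^{-0.4})$. In both cases, (8) gives
$$\|x_S(\lambda_-)\|^2\ge\|Ra\|^2-O(n^{-0.4})>1.$$

So w.o.p. $S$ is $\bar\lambda$-regular for $\bar\lambda=\max\{0,\lambda_-\}$. This number depends on neither $S$ nor $U$. Therefore $(2n+1)\,\mathbb E_U\,\rho(\bar\lambda)\le\exp(-n^\gamma)$ for some $\gamma>0$, and Theorem 4 gives Item 1.

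**Step 4: value and multiplier.** Let $c=0$, so that $L=L_S$. The function $\Lambda$ increases on $J$, and $\Lambda(20/\varepsilon)\ge9$. Hence $\omega^\circ$ exists and lies in $J$.

The optimal multiplier $\lambda_S$ of TRS$_S$ maximizes $D_L$ over those $\lambda\ge0$ with $A_L+\lambda I\succ0$, and $V(S)=D_L(\lambda_S)$. By (8), $\lambda_S$ lies in $[\max\{0,\lambda_-\},\max\{0,\lambda_+\}]$. This interval contains $\lambda^\circ$ and has length at most $2\delta$. On it, $|D_L'|\le1+2500\eta^{-6}$. Applying (7) at $\omega^\circ$, we get w.o.p.
$$|\lambda_S-\lambda^\circ|\le\varepsilon,\qquad|V(S)-\Psi(\omega^\circ)|\le\varepsilon.\tag{9}$$

By Lemmas 2 and 3, each flat is the active set of the output for at most $2n+1$ sign vectors. So w.o.p. the active set $S$ of the output is $\bar\lambda$-regular and satisfies (9). W.o.p. the output also has multiplier at least $\bar\lambda$, so it is the global minimizer of TRS$_S$. This proves the two estimates in Item 2.

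Finally, the dual optimum is attained by Slater's condition, and multipliers are unique. So strong duality holds exactly when the optimal norm multiplier $\lambda$ satisfies $A+\lambda I\succeq0$. ∎

For indefinite $A$, the threshold $\Lambda(\omega^*)=-\theta_1$ can be written as
$$m=2\sum_j\frac{\theta_1+\omega^*}{\theta_j+\omega^*}.$$
Under (E), the right side is at least a constant multiple of $n$. Thus strong duality is typical for few inequalities, in line with the experiments in [21]. Item 1 remains valid beyond this threshold.

**Example.** Let $m=n$, $c=0$ and $\varepsilon=0.01$. Let $A$ have eigenvalue $-1$ with multiplicity $n/10$ and eigenvalue $1$ otherwise. Take a generic $a$ with $\|a\|\le0.1$ that satisfies (E). With $z=\omega-0.8$, we have $\Lambda=z/2+0.18/z\ge0.6$. Hence $\omega^\circ=\omega^*$ and $\Psi(\omega^*)\ge\Psi(1.4)\ge-0.625$.

The dual value is at most $\theta_1=-1$, as one sees by evaluating the Lagrangian at $x=0$. So w.o.p. the duality gap exceeds $0.36$, and the algorithm still returns the exact global minimizer.

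A small perturbation removes both (E) and the genericity assumption on $a$.

**Corollary 2.** *Assume only (G1) and (3). For every $A$ and $a$, a feasible $x$ can be computed with $O(mn)$ expected pivots such that w.o.p. $f(x)\le p^*+24\varepsilon$.*

*Proof.* Let $v$ be a unit eigenvector of $\theta_1$ with $v^Ta\ge0$, and let $\xi$ be uniform in the unit ball. Run the algorithm with $a'=(1-3\varepsilon)a+2\varepsilon v+\varepsilon\xi$. Then $\|a'\|\le1$ and $v^Ta'\ge\varepsilon$, and (G2) holds almost surely. The objective changes by at most $12\varepsilon$ on $\mathbb B$, so Theorem 5 gives the claim. ∎

## 6 Conclusions

Averaged over the directions of its inequalities, eTRS has at most two local minimizers, the same bound as for the classical TRS. The definiteness condition behind dual eigenvalue methods is needed only on a typical flat. This yields exact global solutions in expected polynomial time, with overwhelming probability, for worst-case objectives in the easy case and linearly many random inequalities. The guarantee extends to instances with a constant duality gap.

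We leave open whether random signs alone allow an efficient global method for all data, including the hard case. We also leave open the model with fixed positive offsets, which is not sign-invariant.

## Appendix

**Proposition 1.** *Under (G1), condition (G2) holds for almost every $a$.*

*Proof.* Fix a flat $S$. If (1) is solvable at a pole, then $a-Ap_S$ is orthogonal to the corresponding eigenspace of $A_S$. This confines $a$ to finitely many proper affine subspaces.

Next, consider the map
$$\pi(\lambda,x,\mu)=(A+\lambda I)x+B_S^T\mu$$
on the $(n+1)$-dimensional space $\mathbb R\times F_S\times\mathbb R^S$. Regard each $w_i$ as a function on this space. By (G1), the points with $x\in\mathbb B$ at which two given functions $w_i$ vanish lie in a manifold of dimension at most $n-1$. Its image under $\pi$ has measure zero.

Again by (G1), the points with $x\in\mathbb B$ and $w_i=0$ lie in a smooth hypersurface on which $dw_i\ne0$. By Sard's theorem, almost every $a$ is a regular value of the restriction of $\pi$ to this hypersurface. For such $a$, the kernel of $d\pi$ is transversal to the hypersurface. The tangent of the curve (2) lies in this kernel, so the zeros of $w_i$ along the curve are simple. ∎

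In the next proposition, $\Lambda_k$ is the change of variable that describes free compression [20]. Following a resolvent along such a change of variable is a standard device in random matrix theory. We give a proof because we need a bound that is uniform in $A$.

**Proposition 2.** *Fix $\eta\in(0,1)$. Let $\|A\|\le1$, $\|a\|\le1$, $-\theta_1+\eta\le\omega\le1/\eta$ and $kh(\omega)\le1-\eta$. Let $L$ be a uniformly random subspace of codimension $k$. Then w.o.p., with constants depending only on $\eta$,*
$$A_L+\Lambda_k(\omega)I\succeq\frac{\eta^3}{48}I,\qquad a^TR_L(\Lambda_k(\omega))a=a^T(A+\omega I)^{-1}a+O(n^{-0.4}).$$

*Proof.* Let $g_1,\dots,g_k$ be independent standard Gaussian vectors. Put $L_j=\{g_1,\dots,g_j\}^\perp$, $\lambda_j=\Lambda_j(\omega)$ and $T=T(\omega)$. We may take $L=L_k$. Note that $k\le(1-\eta)n$ and that $T$ is of order $n$.

**Definiteness.** We use Gordon's escape theorem [11]. If a closed subset $\Omega$ of the unit sphere has Gaussian width $w=\mathbb E\max_{x\in\Omega}g^Tx<\sqrt j-1$, then $L_j$ meets $\Omega$ with probability at most $3.5\exp(-(\sqrt j-1-w)^2/18)$.

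Let $\omega'=\omega-\eta^2/12$. By (4), $kh\le1-\eta/2$ on $[\omega',\omega]$. Hence $\lambda_j-\Lambda_j(\omega')\ge\eta^3/24$ for all $j\le k$.

By the Cauchy–Schwarz inequality, the set $\{x:\|x\|=1,\ x^T(A+\omega'I)x\le\tau\}$ has width at most $\sqrt{\tau T(\omega')}$. Take $\tau=(\sqrt j-1-n^{0.1})_+^2/T(\omega')$; the set is empty if $\tau=0$. W.o.p., $L_j$ misses this set, and so
$$\lambda_{\min}(A_{L_j})\ge\tau-\omega'\ge-\Lambda_j(\omega')-O(n^{-0.4}).$$
Thus w.o.p. all the events $E_j=\{A_{L_j}+\lambda_jI\succeq(\eta^3/48)I\}$, $j\le k$, occur.

**The quadratic form.** Put $R_j=R_{L_j}(\lambda_j)$ and $T_j=\operatorname{tr}R_j$. Then $R_0=(A+\omega I)^{-1}$ and $T_0=T$. On $E_j$ we have $\|R_j\|=O(1)$, and $T_j$ is of order $n$.

Write $R=R_j$, $g=g_{j+1}$ and $z=Rg/\sqrt{g^TRg}$. Then $R':=R_{L_{j+1}}(\lambda_j)=R-zz^T$. Since $\lambda_{j+1}=\lambda_j-1/T$,
$$R_{j+1}=R'+R'^2/T+O(n^{-2})$$
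in operator norm.

Let $K$ be $I/n$ or $aa^T$, so that $K\succeq0$ and $\operatorname{tr}K\le1$. Bernstein's inequality [24] gives, w.o.p. on $E_j$,
$$g^TRg=T_j+O(n^{0.55}),\qquad g^TRKRg=O(n^{0.05}),\qquad g^TR^2KR^2g=O(n^{0.05}).$$
Hence $z^TKz$ and $z^TRKRz$ are $O(n^{-0.95})$. Also $\|z\|^2\le\|R\|$. Therefore
$$\operatorname{tr}K(R'^2-R^2)=-2z^TKRz+\|z\|^2z^TKz=O(n^{-0.95}).$$
Combining these estimates, we obtain
$$\operatorname{tr}K(R_{j+1}-R_j)=\frac{\operatorname{tr}(RKR)-g^TRKRg}{T_j}+\operatorname{tr}(RKR)\Big(\frac1T-\frac1{T_j}\Big)+O(n^{-1.4}).$$

Multiplied by the indicator of $E_j$, the first terms on the right form a martingale difference sequence with conditional subexponential norms $O(1/n)$. By the martingale form of Bernstein's inequality, w.o.p. all its partial sums are $O(n^{-0.4})$. With $e_j=|T_j-T|/n$, we conclude that w.o.p.
$$|\operatorname{tr}K(R_j-R_0)|\le O(n^{-0.4})+O(1/n)\sum_{i<j}e_i\qquad\text{for all }j\le k.$$

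For $K=I/n$ the left side is $e_j$, so Gronwall's inequality gives $e_j=O(n^{-0.4})$. Taking $K=aa^T$ completes the proof. ∎
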